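# On the Entropies That Govern Energy Transfer in Recurrent and Nonrecurrent Learning Networks

Claude

*Autonomous unpublished manuscript*

Grossberg showed that in certain learning networks the input pattern of least entropy creates the greatest total potential. This paper determines which entropies such a network measures. The networks are excitatory and fully connected, with Hebbian synapses and a positive signal threshold. An additive entropy is called admissible if it is never larger for a pattern that, starting from rest, creates at least as much potential at all times under every nonnegative input. If synapses decay passively and signals grow like the $r$th power of the potential, $r>1/2$, the admissible entropies are exactly the mixtures of Rényi entropies of order at least $2r$. Shannon's entropy is not among them. For the square-root signal law (with a positive time lag in the recurrent case) every order is admissible. For $r<1/2$ no two patterns are comparable. For power-law signals, the comparisons valid for all parameter values are characterized explicitly. When $r\ge1$ they persist asymptotically for every time lag and all nonnegative initial data, provided that the solutions remain bounded when data and inputs are slightly amplified. If synaptic decay is gated by power-law signals, no comparison is valid for all parameter values.

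**KEY WORDS:** learning; energy-entropy dependence; Rényi entropy; majorization; signal functions; recurrent and nonrecurrent anatomy; functional-differential systems; asymptotic equivalence.

## 1. INTRODUCTION

Let a prescribed total input be shared among the cells of a network in fixed proportions $\theta_j$. Grossberg [1, Section 9] found that the total potential can depend on these proportions in an orderly way. For nonrecurrent networks, under conditions on the inputs, he showed that it is eventually largest when one cell receives everything and smallest when all cells share equally. When the signal threshold is zero, it is ordered by $\sum\theta_j^2$. He gave a comparison with the extreme patterns for recurrent networks without time lag, and expressed the hope that it extends to positive lags.

These results are known as energy-entropy dependence. The extreme patterns are the same for all the usual entropies, however, so at positive threshold the results do not say which entropy is involved. We ask this question, and find that the answer is set by the rule that converts potentials into signals.

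The networks have a finite set $\mathscr A$ of sampling cells and a finite set $\mathscr B$ of sampled cells. The potentials $x_i$ and synaptic strengths $z_{ji}$ obey

$$\dot x_i(t)=-\alpha x_i(t)+\beta\sum_{j\in\mathscr A}f(x_j(t-\tau))\,z_{ji}(t)+I_i(t)\tag{1}$$

and

$$\dot z_{ji}(t)=-uz_{ji}(t)+vf(x_j(t-\tau))\,x_i(t),\tag{2}$$

where $i\in\mathscr B$ and $j\in\mathscr A$. A *pattern* is a finite probability vector $\theta$. In the *recurrent* anatomy, $\mathscr A=\mathscr B$ and $I_i=\theta_iI$. In the *nonrecurrent* anatomy, the two sets are disjoint, the $I_i$ have sum $I$, and

$$\dot x_j(t)=-\alpha_1x_j(t)+\theta_jJ(t),\qquad j\in\mathscr A.\tag{3}$$

The energy under study is the total potential $x^\theta=\sum_{i\in\mathscr B}x_i$.

The following assumptions hold throughout.

1. The constants $\alpha,\alpha_1,\beta,u,v$ are positive, and $\tau\ge0$.
2. Inputs and initial data are nonnegative and continuous.
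3. The signal function $f$ is continuous and nondecreasing, and vanishes exactly on $(-\infty,\Gamma]$, where $\Gamma>0$.
4. If the anatomy is recurrent and $\tau=0$, then $f$ is locally Lipschitz.

Solutions are then unique and nonnegative. The main examples are the power laws

$$f_r(w)=\big([w-\Gamma]^+\big)^r,\qquad r>0,\tag{4}$$

where $[w]^+=\max(w,0)$. Grossberg's energy theorems use $f_1$. For $r<1$, assumption 4 requires a recurrent network to have a positive lag.

By a *network* we mean a choice of anatomy, constants, and $f$, with as many cells as the patterns require. Patterns that differ only by order or by zero weights are identified. We write $\delta=(1)$, $\theta\otimes\phi=(\theta_i\phi_j)$, and $\theta^{\otimes N}$ for the $N$-fold product.

Say that $\theta$ *dominates* $\phi$ in a network if, from zero initial data ("rest") and for every common choice of the total inputs, $x^\theta(t)\ge x^\phi(t)$ as long as both exist. An *entropy* is any real function on patterns such that $H(\theta\otimes\phi)=H(\theta)+H(\phi)$. It is *admissible* if $H(\theta)\le H(\phi)$ whenever $\theta$ dominates $\phi$. The Rényi entropies are

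$$H_p(\theta)=\frac1{1-p}\log\sum_{\theta_j>0}\theta_j^p,\qquad 0\le p\le\infty,\tag{5}$$

with Shannon's entropy $H_1$, and also $H_\infty$, defined by continuity.

Theorem 1 finds all admissible entropies. For Grossberg's signals they are the mixtures of $H_p$ with $p\ge2$. For example, $(\frac23,\frac16,\frac16)$ dominates $(\frac12,\frac12)$, although it carries about $1.25$ bits of Shannon entropy against $1$ bit. Heuristically, a signal acts twice, once when a memory is written and once when it is read, so a signal exponent $r$ leads to the critical order $2r$. Among the laws (4), Shannon's entropy is admissible and some patterns are comparable precisely when $r=1/2$. This is the square-root law, which describes the firing frequency of type I neurons near threshold [2].

Theorem 2 gives the exact comparison criterion for power laws when the parameters are left free. Theorem 3 shows that nothing of the kind survives under Grossberg's second, gated, learning law. Theorem 4 treats arbitrary initial data and time lags. It supplies the extension hoped for in [1], with one exceptional input amplitude that cannot be removed.

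We know of no later work that sharpens the energy comparisons of [1], but several of our tools come from elsewhere. Product distributions were compared by large deviations by Aubrun and Nechita [3] and by Jensen [4], one of whose theorems we use. The passage from product distributions to an integral representation follows Mu, Pomatto, Strack, and Tamuz [5]. It is known that the entropies which respect majorization are the mixtures of Rényi entropies of all orders (see [6, Proposition II.4]). Proposition 2 concerns products of the kernels of Williamson's multiply monotone functions [7]. The use of an upper bounded solution to stabilize a lower one is familiar for cooperative convex delay systems [8]. Proposition 3 is a form of this idea that needs neither strict convexity nor recurrent inputs.

## 2. MAIN THEOREM

### 2.1. Theorem 1

*Fix any network obeying Eqs. (1) and (2), in either anatomy.*

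*(a) If $f(w)/w^r$ lies between two positive constants for large $w$, where $r>1/2$, let $P=[2r,\infty]$.*

*(b) If $f=f_{1/2}$, let $P=[0,\infty]$.*

*In cases (a) and (b), an entropy is admissible if and only if*

$$H(\theta)=\int_PH_p(\theta)\,d\mu(p)\tag{6}$$

*for a finite nonnegative Borel measure $\mu$, and $H_p$ is admissible if and only if $p\in P$. Moreover, if $H_p(\theta)<H_p(\phi)$ for every $p\in P$, then $\theta^{\otimes N}$ dominates $\phi^{\otimes N}$ for all large $N$.*

*(c) If $\int_\Gamma^\infty f(w)^2w^{-2}\,dw<\infty$, then no pattern dominates a different pattern.*

Case (c) includes $f_r$ for $r<1/2$, and all bounded or logarithmic signal functions. Signal functions comparable to $w^{1/2}$, other than $f_{1/2}$, are not classified here.

Two propositions are needed. They are stated in terms of the symmetric kernel

$$Q_\theta(\xi,\eta)=\sum_jf(\theta_j\xi)f(\theta_j\eta),\qquad \xi,\eta\ge0.\tag{7}$$

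### 2.2. Proposition 1

*In any network:*

*(i) If $Q_\theta\ge Q_\phi$ everywhere, then $\theta$ dominates $\phi$.*

*(ii) If $\theta$ dominates $\phi$, then $Q_\theta(\xi,\xi)\ge Q_\phi(\xi,\xi)$ for all $\xi$.*

**2.2.1. Proof.** Define

$$k(t)=\int_0^te^{-\alpha(t-s)}I(s)\,ds,\qquad K(t)=\int_0^te^{-\alpha_1(t-s)}J(s)\,ds,$$

both zero for $t\le0$. Write $x=x^\theta$ and $z_j=\sum_iz_{ji}$. Put $w=x$ in the recurrent anatomy and $w=K$ in the nonrecurrent one. Starting from rest,

$$\dot x=-\alpha x+\beta\sum_jf(\theta_jw(t-\tau))\,z_j+I\tag{8}$$

and

$$\dot z_j=-uz_j+vf(\theta_jw(t-\tau))\,x.\tag{9}$$

In the nonrecurrent case this follows by summation. In the recurrent case, a solution of Eqs. (8) and (9) yields the solution $x_i=\theta_ix$, $z_{ji}=\theta_iz_j$ of Eqs. (1) and (2), and uniqueness applies. Elimination of $z_j$ gives

$$x(t)=k(t)+\beta v\int_0^t\!\!\int_0^se^{-\alpha(t-s)-u(s-\sigma)}\,Q_\theta\big(w(s-\tau),w(\sigma-\tau)\big)\,x(\sigma)\,d\sigma\,ds.\tag{10}$$

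Denote the right side by $T_\theta x$. This operator is monotone on nonnegative functions. If $Q_\phi\le Q_\theta$, the iterates $T_\phi^n0$ increase and stay below $x^\theta$ on its interval of existence. Their limit solves the equation for $\phi$, and so equals $x^\phi$. This proves (i).

For (ii), fix $\xi>0$ and a small $h>0$. Choose a nondecreasing $C^1$ function $k$ that is zero for $t\le0$ and equals $\xi$ for $t\ge h^2$. The inputs $I=\dot k+\alpha k$ and $J=\dot k+\alpha_1k$ are nonnegative and give $K=k$. No signal arrives before time $\tau$. Hence Eq. (10) shows that $0\le x-k\le Ch^2$ on $[0,\tau+h]$ as long as $x\le\xi+1$, with $C$ independent of $h$. For small $h$ the estimate therefore holds on the whole interval.

Thus $x(\sigma)$ and $w(\sigma-\tau)$ equal $\xi+O(h^2)$ for $\tau+h^2\le\sigma\le\tau+h$, and

$$x^\theta(\tau+h)=\xi+\tfrac12\beta v\,\xi\,Q_\theta(\xi,\xi)\,h^2+o(h^2).$$

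Comparison with the same expansion for $\phi$ proves (ii). ∎

For power laws, the two-variable condition in (i) reduces to a one-variable condition. Define

$$\Phi_\theta(b)=\sum_j\big(\theta_j[\theta_j-b]^+\big)^r,\tag{11}$$

and write $\theta\succeq\phi$ if $\Phi_\theta(b)\ge\Phi_\phi(b)$ for all $b\ge0$. For $r=1$ this is the increasing convex order between the weights $\theta_X$ and $\phi_Y$, where the cells $X$ and $Y$ are drawn according to $\theta$ and $\phi$.

### 2.3. Proposition 2

*Let $f=f_r$, $r>0$. Given $\xi\ge\eta>0$, put $b=\Gamma/\eta$. There is a nonnegative measure $\nu$ on $[b,\infty)$, with a positive density on $(b,\infty)$, such that for every pattern*

$$Q_\theta(\xi,\eta)=\int_{[b,\infty)}\Phi_\theta(c)\,d\nu(c).\tag{12}$$

*Furthermore,*

$$\lim_{\xi\to\infty}(\xi\eta)^{-r}Q_\theta(\xi,\eta)=\Phi_\theta(b).\tag{13}$$

*Consequently $Q_\theta\ge Q_\phi$ everywhere if and only if $\theta\succeq\phi$.*

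**2.3.1. Proof.** Equation (13) is immediate. To prove Eq. (12), we first find, for each $h\ge0$, a nonnegative measure $m$ on $[0,\infty)$, with a positive density on $(0,\infty)$, such that

$$y^r(y+h)^r=\int_{[0,y]}(y-s)^r\,dm(s),\qquad y>0.\tag{14}$$

For $h=0$, a multiple of $s^{r-1}ds$ serves. For $h>0$ we may take $h=1$ by scaling. Consider the Legendre function

$$F(s)={}_2F_1(-r,r+1;1;-s),$$

which is analytic for $s>-1$. For $|s|<1$,

$$F(s)=\sum_{n\ge0}\binom rn\frac{(r+1)_n}{n!}\,s^n,\qquad (r+1)_n=(r+1)\cdots(r+n).$$

The beta integral gives $r\int_0^y(y-s)^{r-1}s^n\,ds=n!\,y^{r+n}/(r+1)_n$. Hence

$$r\int_0^y(y-s)^{r-1}F(s)\,ds=y^r(1+y)^r,$$

first for $y<1$ and then for all $y>0$ by analyticity. Integration by parts gives Eq. (14), with a unit atom at $0$ and density $F'$.

The hypergeometric equation reads $(s(1+s)F')'=r(r+1)F$. Thus $s(1+s)F'(s)=r(r+1)\int_0^sF$. Since $F(0)=1$, it follows that $F'>0$ on $(0,\infty)$.

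Now let $h=(\xi-\eta)/\Gamma$. For a weight $t>b$ put $y=1/b-1/t$. Then

$$f(t\xi)f(t\eta)=\Gamma^{2r}t^{2r}y^r(y+h)^r.$$

Substitute $s=1/b-1/c$ in Eq. (14). The variable $c$ ranges over $[b,t]$, and $t^{2r}(y-s)^r=c^{-r}\big(t(t-c)\big)^r$. Let $\nu$ be $(\Gamma^2/c)^r$ times the image of $m$ under this substitution. Then

$$f(t\xi)f(t\eta)=\int_{[b,\infty)}\big(t[t-c]^+\big)^r\,d\nu(c).$$

For $t\le b$ both sides vanish. Summation over $t=\theta_j$ proves Eq. (12). ∎

## 3. PROOF OF THEOREM 1

We write $Z_\theta(p)=\sum_j\theta_j^p$, $\|\theta\|_p=Z_\theta(p)^{1/p}$, and $\pi=(\frac12,\frac12)$. Recall that $\theta$ majorizes $\phi$ if and only if $\sum[\theta_j-b]^+\ge\sum[\phi_j-b]^+$ for all $b\ge0$. Majorization is preserved by products with a common pattern, and it implies $H_p(\theta)\le H_p(\phi)$ for all $p\in[0,\infty]$ (see [9]).

**Step 1. Consequences of dominance.** A change of variable gives

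$$\int_0^\infty Q_\theta(\xi,\xi)\,\xi^{-p-1}\,d\xi=Z_\theta(p)\int_\Gamma^\infty f(w)^2w^{-p-1}\,dw.\tag{15}$$

Let $\theta$ dominate $\phi$, so that Proposition 1(ii) applies.

In case (a), the last integral is finite and positive for $p>2r$. Hence $Z_\theta(p)\ge Z_\phi(p)$, and $H_p(\theta)\le H_p(\phi)$ because $p>1$. The endpoints of $P$ follow by continuity.

In case (b), $Q_\theta(\xi,\xi)=\xi\sum[\theta_j-\Gamma/\xi]^+$, so $\theta$ majorizes $\phi$. In both cases, therefore, every function (6) is admissible.

In case (c), Eq. (15) with $p=1$ is finite and independent of the pattern. The continuous nonnegative function $Q_\theta(\xi,\xi)-Q_\phi(\xi,\xi)$ must then vanish. By Eq. (15), $Z_\theta(p)=Z_\phi(p)$ for all $p\ge1$, whence $\theta=\phi$. This proves (c).

**Step 2. Products in case (a).** Suppose that $H_p(\theta)<H_p(\phi)$ on $P$. By compactness there is a $\gamma>0$ with $\|\theta\|_p\ge e^\gamma\|\phi\|_p$ for all $p\in[2r,\infty]$.

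There are positive constants with $f(w)\le C_1w^r$ for $w\ge0$ and $f(w)\ge C_0w^r$ for $w\ge2\Gamma$. Thus for every pattern $\psi$, every $\xi\ge\eta>0$, and $b=\Gamma/\eta$,

$$C_0^2\sum_{\psi_j\ge2b}\psi_j^{2r}\le(\xi\eta)^{-r}Q_\psi(\xi,\eta)\le C_1^2\sum_{\psi_j>b}\psi_j^{2r}.\tag{16}$$

Let $A_N(b)$ be the sum on the left for $\psi=\theta^{\otimes N}$, and let $B_N(b)$ be the sum on the right for $\psi=\phi^{\otimes N}$. By Proposition 1(i), it suffices to show that $A_N(b)\ge(C_1/C_0)^2B_N(b)$ for all $b>0$ once $N$ is large. For every $p\ge2r$,

$$B_N(b)\le b^{2r-p}Z_\phi(p)^N.\tag{17}$$

Under the probabilities $\theta_j^p/Z_\theta(p)$, let $\log\theta_j$ have mean $M(p)$. This mean is continuous and tends to $\log\|\theta\|_\infty$ as $p\to\infty$. The variance has a bound $V>0$ independent of $p$. Put $\ell=\sqrt{2VN}$. By Chebyshev's inequality, the weights $\Theta$ of $\theta^{\otimes N}$ with $|\log\Theta-NM(p)|\le\ell$ supply at least half of $\sum\Theta^p=Z_\theta(p)^N$. Three cases arise.

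*Case 1: $\log 2b+\ell\ge N\log\|\theta\|_\infty$.* For large $N$, independently of $b$, this forces $b\ge\|\phi\|_\infty^N$. Hence $B_N(b)=0$.

*Case 2: $\log2b+\ell\le NM(2r)$.* Take $p=2r$. The weights just described are all at least $2b$.

*Case 3: neither inequality holds.* Choose $p>2r$ with $NM(p)=\log2b+\ell$. The weights just described lie in $[2b,2be^{2\ell}]$.

In Cases 2 and 3 we obtain $A_N(b)\ge\frac12Z_\theta(p)^N(2be^{2\ell})^{2r-p}$. Together with Eq. (17), this gives

$$A_N(b)\ge\tfrac12\exp\{p(\gamma N-2\ell-\log2)\}\,B_N(b).$$

The factor tends to infinity with $N$, uniformly for $p\ge2r$, as required.

**Step 3. Products in case (b).** Since

$$[t-b]^+\le\big(t[t-b]^+\big)^{1/2}\le[t-b/2]^+,$$

we have $\psi\succeq\chi$ whenever $\psi\otimes\pi$ majorizes $\chi$. Indeed,

$$\Phi_\psi(b)\ge\sum_j[\psi_j-b]^+=\sum_l[(\psi\otimes\pi)_l-b/2]^+\ge\sum_j[\chi_j-b/2]^+\ge\Phi_\chi(b).$$

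Suppose that $H_p(\theta)<H_p(\phi)$ on $[0,\infty]$. By Propositions 1 and 2, it is enough to show that $\theta^{\otimes N}\otimes\pi$ majorizes $\phi^{\otimes N}$ for large $N$. The pattern $\pi$ majorizes every pattern whose weights are at most $\frac12$, which settles the case $\theta=\delta$.

For $\theta\ne\delta$ we use Jensen's theorem [4, Theorem 3.11]: *if $0<\rho<\min_{0\le p\le\infty}H_p(\phi)/H_p(\theta)$, then $\theta^{\otimes\lfloor\rho N\rfloor}$ majorizes $\phi^{\otimes N}$ for all large $N$.* Here we can take $\rho>1$. For large $N$, $\pi$ majorizes $\theta^{\otimes(\lfloor\rho N\rfloor-N)}$, and the claim follows.

**Step 4. The representation.** The argument is modeled on [5]. Let $H$ be admissible, and suppose that $H_p(\theta)\le H_p(\phi)$ on $P$. For each $n$, the pair $\theta^{\otimes n}$ and $\phi^{\otimes n}\otimes\pi$ satisfies the strict inequalities. Steps 2 and 3, with additivity, give $nH(\theta)\le nH(\phi)+H(\pi)$. Hence $H(\theta)\le H(\phi)$.

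The functions $g(p)=H_p(\phi)-H_p(\theta)$ form an additive subgroup of $C(P)$ that contains the constant $\log2$. By the preceding paragraph, $\Lambda g=H(\phi)-H(\theta)$ is well defined, additive, and nonnegative when $g\ge0$.

Extend $\Lambda$ to the rational span of this group. Comparison with rational multiples of $\log2$ shows that $|\Lambda g|\le\|g\|_\infty H(\pi)/\log2$. Thus $\Lambda$ extends to the closure, which is a real subspace containing $1$, and its norm there is $\Lambda1$. A Hahn–Banach extension to $C(P)$ with the same norm is positive. The Riesz theorem now gives Eq. (6), since $H(\delta)=0$.

**Step 5. Orders below $2r$.** In case (a), let $0\le p<2r$ and $\phi\ne\delta$. Choose $\theta_1$ with

$$\|\phi\|_{2r}<\theta_1<\|\phi\|_{\max(p,1)}.$$

Form $\theta$ by dividing the remaining mass $1-\theta_1$ equally among $n$ further cells. For $q\in P$ we have $\|\theta\|_q\ge\theta_1>\|\phi\|_q$. By Step 2, $\theta^{\otimes N}$ dominates $\phi^{\otimes N}$ for large $N$.

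As $n\to\infty$, $H_p(\theta)\to\infty$ if $p\le1$, whereas $\|\theta\|_p\to\theta_1<\|\phi\|_p$ if $p>1$. In either event $H_p(\theta)>H_p(\phi)$ for large $n$. So $H_p$ is not admissible, and the proof is complete. ∎

## 4. EXACT COMPARISON OF PATTERNS FOR POWER-LAW SIGNALS

For power laws, products are not needed to exhibit the failure of Shannon's entropy.

### 4.1. Corollary 1

*Let $f=f_r$, $r>1/2$. Every pattern $\phi\ne\delta$ is dominated, in every network with this signal function, by patterns of arbitrarily large Shannon entropy.*

**4.1.1. Proof.** Take $\theta$ as in Step 5, with $p=1$. Since $\theta_1\ge\|\phi\|_{2r}\ge\phi_j$,

$$\Phi_\phi(b)=\sum_{\phi_j>0}\phi_j^{2r}\big([1-b/\phi_j]^+\big)^r\le\theta_1^{2r}\big([1-b/\theta_1]^+\big)^r\le\Phi_\theta(b).$$

Propositions 1 and 2 now apply. ∎

The example in the Introduction is checked similarly. For $r=1$, $\theta=(\frac23,\frac16,\frac16)$, and $\phi=(\frac12,\frac12)$, we have $\Phi_\theta(b)\ge[\sum\theta_j^2-b]^+=[\frac12-b]^+=\Phi_\phi(b)$.

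In one fixed network, Proposition 1 places dominance between a sufficient and a necessary condition, and we do not determine it further. When the decay rate may be large, the sufficient condition is exact.

### 4.2. Theorem 2

*Let $f=f_r$, $r>0$.*

*(i) If $\theta\succeq\phi$, then $\theta$ dominates $\phi$ in every network with this signal function.*

*(ii) Otherwise, fix either anatomy and any $\beta,u,v,\tau$ allowed in Section 1. There is a positive continuous periodic function $\kappa$ such that, for all sufficiently large $\alpha=\alpha_1$, the inputs $I=J=\alpha\kappa$ produce bounded solutions from rest with*

$$\limsup_{t\to\infty}\,[x^\phi(t)-x^\theta(t)]>0.\tag{18}$$

The proof uses a lemma that also covers the gated learning law

$$\dot z_{ji}=f(x_j(t-\tau))\,(-uz_{ji}+vx_i),\tag{19}$$

which is Eq. (54) of [1]. Under this law Eq. (8) still holds, and Eq. (9) becomes $\dot z_j=f(\theta_jw(t-\tau))(-uz_j+vx)$.

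Let $T=\tau$ if $\tau>0$, and $T=1$ otherwise. Given a positive continuous $T$-periodic function $\kappa$, put $\sigma_j(t)=f(\theta_j\kappa(t))$. If $\sigma_j\not\equiv0$, let $\zeta_j$ be the unique $T$-periodic solution of

$$\dot\zeta_j=-u\zeta_j+v\sigma_j\kappa\qquad\text{or}\qquad\dot\zeta_j=\sigma_j(-u\zeta_j+v\kappa),$$

according as Eq. (2) or Eq. (19) is used. Put $S_\theta=\sum\sigma_j\zeta_j$, summed over these $j$.

### 4.3. Lemma 1

*Let $\alpha_1=\alpha$ and $I=J=\alpha\kappa$. Under either learning law, the solution from rest is bounded for all large $\alpha$, and*

$$\lim_{\alpha\to\infty}\limsup_{t\to\infty}\big|\alpha[x^\theta(t)-k(t)]-\beta S_\theta(t)\big|=0.$$

*In particular, if $S_\phi(0)>S_\theta(0)$, then Eq. (18) holds for all large $\alpha$.*

**4.3.1. Proof.** Here $K=k\le\max\kappa$. Put $s_j=f(\theta_jw(t-\tau))$. While $x\le1+\max\kappa$, both $s_j$ and $z_j$ have bounds independent of $\alpha$, so $0\le x-k\le C/\alpha$. For $\alpha>C$ these estimates persist for all time.

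Call a function *negligible* if the upper limit of its modulus as $t\to\infty$ tends to zero as $\alpha\to\infty$. By uniform continuity, $k-\kappa$ is negligible, and hence so is $x-\kappa$. Since $\kappa(t-\tau)=\kappa(t)$, so is $s_j-\sigma_j$.

If $\sigma_j\not\equiv0$, then $z_j-\zeta_j$ solves a linear equation with negligible forcing. Its decay coefficient, $u$ or $u\sigma_j$, is periodic with positive mean. Thus $z_j-\zeta_j$ is negligible. It follows that $\sum_js_jz_j-S_\theta$ is negligible. Finally,

$$\alpha[x(t)-k(t)]=\beta\int_0^t\alpha e^{-\alpha(t-s)}\sum_js_j(s)z_j(s)\,ds,$$

and $S_\theta$ is uniformly continuous. This proves the limit. The last assertion follows by taking $t=nT$. ∎

### 4.4. Proof of Theorem 2

Part (i) follows from Propositions 1 and 2.

For (ii), continuity gives a $b>0$ with $\Phi_\theta(b)<\Phi_\phi(b)$. By Eq. (13), $Q_\theta(\xi,\eta)<Q_\phi(\xi,\eta)$ for $\eta=\Gamma/b$ and some $\xi>\eta$. Let $\kappa$ be the continuous $T$-periodic *spike train* that equals $\xi$ on $[0,\varepsilon]$, equals $\eta$ on $[\varepsilon+\varepsilon^2,T-\varepsilon^2]$, and is linear on the two remaining intervals. As $\varepsilon\to0$,

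$$v\int_{-\infty}^0e^{us}\sigma_j(s)\kappa(s)\,ds\to\frac vu\,\eta f(\theta_j\eta).$$

The left side is $\zeta_j(0)$, so $S_\theta(0)\to(v/u)\,\eta\,Q_\theta(\xi,\eta)$. The same holds for $\phi$. Choose $\varepsilon$ small and apply Lemma 1. ∎

Thus the steady background writes the memory at one intensity, and the brief spikes read it at another.

## 5. NETWORKS WITH GATED DECAY

Equations (2) and (19) serve equally well in the pattern learning theorem of [1]. Their energetic behavior is quite different. Under Eq. (19), even $\delta$ fails to be a universal maximizer.

### 5.1. Theorem 3

*Let Eq. (19) replace Eq. (2), and let $f=f_r$, $r>0$. Then the conclusion of Theorem 2(ii) holds for every ordered pair of different patterns $\theta,\phi$.*

**5.1.1. Proof.** Use the same spike trains, with $\xi\ge\eta>0$ and $b=\Gamma/\eta$. Periodicity gives

$$\zeta_j(0)=\frac vu\,\frac{\int_{-T}^0\omega_j\kappa}{\int_{-T}^0\omega_j},\qquad\omega_j(s)=\sigma_j(s)\exp\Big(-u\int_s^0\sigma_j\Big).$$

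The exponential lies between positive constants independent of $\varepsilon$.

If $\theta_j>b$, the background carries almost all the weight, and $\zeta_j(0)\to v\eta/u$ as $\varepsilon\to0$. If $\Gamma/\xi<\theta_j\le b$, then $\omega_j$ vanishes on the background. The top of the spike, of length $\varepsilon$, then outweighs its sides, of length $\varepsilon^2$, and $\zeta_j(0)\to v\xi/u$. Hence $S_\theta(0)\to(v/u)G_\theta(\xi,\eta)$, where

$$G_\theta(\xi,\eta)=\eta\sum_{\theta_j>b}f(\theta_j\xi)+\xi\sum_{\theta_j\le b}f(\theta_j\xi).$$

By Lemma 1, it suffices to rule out $G_\theta\ge G_\phi$ for all $\xi\ge\eta$. Suppose that this inequality holds. Taking $\xi=\eta$, and then letting $\xi\to\infty$, we find for all $b>0$ that

$$\sum_j\big([\theta_j-b]^+\big)^r\ge\sum_j\big([\phi_j-b]^+\big)^r\tag{20}$$

and

$$\sum_{\theta_j\le b}\theta_j^r\ge\sum_{\phi_j\le b}\phi_j^r.\tag{21}$$

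Since $\theta\ne\phi$, each inequality is strict on some interval in $(0,1)$.

If $r<1$, integrate Eq. (20) against $b^{-r}db$ over $(0,\infty)$. If $r>1$, do the same with Eq. (21). Either way we get $\sum\theta_j>\sum\phi_j$, which is absurd. If $r=1$, integrate both inequalities over $(0,1)$. The first gives $\sum\theta_j^2>\sum\phi_j^2$, and the second gives the reverse. ∎

## 6. ARBITRARY INITIAL DATA AND TIME LAGS

We return to Eq. (2). A network may begin with memories unrelated to the pattern it receives. Comparison at large times then requires that these memories be forgotten. This is the step at which the recurrent argument of [1] needs $\tau=0$.

Call a solution *subcritical* if, for some $\lambda>1$, multiplying its initial data and all its inputs by $\lambda$ produces a solution bounded on $[0,\infty)$. Solutions increase with their data and inputs. Hence, among the multiples of given data and inputs, at most one gives a solution that is bounded but not subcritical.

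### 6.1. Proposition 3

*Let $f$ be convex, and let $\tau\ge0$. Every subcritical solution $W=(x_i,z_{ji})$ converges exponentially to the solution $W^0$ with the same inputs and zero initial data.*

**6.1.1. Proof.** Every component, including those in Eq. (3), obeys an equation

$$\dot W_l=-a_lW_l+\sum c\,f(x_j(t-\tau))\,W_m(t)+I_l(t),$$

where $a_l>0$ and the finite, possibly empty, sum has positive coefficients $c$. In integral form, $W=g+h+\mathcal TW$. Here $g$ equals the initial data on $[-\tau,0]$ and equals $W_l(0)e^{-a_lt}$ afterwards, $h$ comes from the inputs, and $\mathcal T$ comes from the sums.

The operator $\mathcal T$ is monotone, and $\mathcal T(\lambda W)\ge\lambda\mathcal TW$. Let $W^\lambda$ be the bounded amplified solution. Iteration from zero, as in Proposition 1, gives $W^0\le W$ and $\lambda W\le W^\lambda$. Put $U=W-W^0$ and $V=W^\lambda-W$. Then $V$ is bounded and

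$$0\le U\le W\le V/(\lambda-1).\tag{22}$$

Let $f'$ be the left derivative of $f$. Define a positive linear operator $L$ by $Ly=0$ on $[-\tau,0]$ and

$$(Ly)_l(t)=\int_0^te^{-a_l(t-s)}\sum c\,\big[f'(x_j)\,y_j\,W_m+f(x_j)\,y_m\big]\,ds.$$

Here and below, quantities with index $j$ are evaluated at $s-\tau$ and those with index $m$ at $s$. Convexity gives

$$f(x_j)W_m-f(x_j^0)W_m^0\le f'(x_j)U_jW_m+f(x_j)U_m,$$

and therefore

$$U\le g+LU.\tag{23}$$

Convexity also gives

$$f(x_j+V_j)(W_m+V_m)-f(x_j)W_m\ge f'(x_j)V_jW_m+f(x_j)V_m+f'(x_j)V_jV_m.$$

By Eq. (22) and the inequality $xf'(x)\ge f(x)$, the third term on the right is at least $\lambda-1$ times each of the first two. Thus $V\ge\mathcal T(W+V)-\mathcal TW\ge\frac12(\lambda+1)LV$. That is,

$$LV\le\rho V,\qquad\rho=\frac2{\lambda+1}<1.\tag{24}$$

Fix $0<\gamma_0<\min a_l$, and let $\mathbf 1$ be the vector of ones. Since $W$ is bounded, there is an $M\ge2$ with $L(e^{-\gamma_0t}\mathbf 1)\le Me^{-\gamma_0t}\mathbf 1$. Also $g\le Ce^{-\gamma_0t}\mathbf 1$. Iterating Eq. (23), and using Eqs. (22) and (24), we obtain for every $N$

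$$U\le\sum_{n<N}L^ng+L^NU\le C'\big(M^Ne^{-\gamma_0t}+\rho^N\big)\mathbf 1.$$

The choice $N=\lfloor\gamma_0t/(2\log M)\rfloor$ makes both terms exponentially small. ∎

### 6.2. Theorem 4

*Let $f=f_r$ with $r\ge1$, let $\tau\ge0$, and let $\theta\succeq\phi$. In either anatomy, consider subcritical solutions for $\theta$ and $\phi$ with the same total inputs and arbitrary nonnegative initial data. Then, for some $C,\gamma>0$,*

$$x^\theta(t)\ge x^\phi(t)-Ce^{-\gamma t}.$$

*If $\theta\ne\phi$, let $b^*$ be the largest weight whose multiplicities in $\theta$ and $\phi$ differ. Suppose further that*

$$\liminf_{t\to\infty}k(t)>0,\qquad\liminf_{t\to\infty}\int_0^te^{-\alpha(t-s)}[b^*K(s)-\Gamma]^+\,ds>0,\tag{25}$$

*where $K$ means $k$ in the recurrent anatomy. Then*

$$\liminf_{t\to\infty}\,[x^\theta(t)-x^\phi(t)]>0.$$

For $r\ge1$ the summands in Eq. (11) are convex in $\theta_j$, so majorization implies $\succeq$. In particular, $\delta$ is the greatest and the uniform pattern is the least among the patterns on a given set of cells. For $\theta=\delta$ we have $b^*=1$, and Eq. (25) corresponds to the input conditions (85), (86), and (101) of [1].

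**6.2.1. Proof.** By Proposition 3, we may replace both solutions by the bounded solutions from rest. The first assertion then follows from Theorem 2(i).

The difference $\Phi_\theta-\Phi_\phi$ is nonzero, and hence positive, just below $b^*$. By Eq. (12), the continuous function $D=Q_\theta-Q_\phi\ge0$ is positive whenever both arguments exceed $\Gamma/b^*$. Let $w^\phi$ be the function $w$ for the pattern $\phi$, so that $w^\phi\ge K$. Equation (10) and monotonicity give

$$x^\theta(t)-x^\phi(t)\ge\beta v\int_0^t\!\!\int_0^se^{-\alpha(t-s)-u(s-\sigma)}D\big(w^\phi(s-\tau),w^\phi(\sigma-\tau)\big)\,k(\sigma)\,d\sigma\,ds.\tag{26}$$

Since $K$ is bounded, Eq. (25) supplies $\varepsilon,T_1>0$ such that every sufficiently late interval of length $T_1$ contains a point at which $K\ge\Gamma/b^*+2\varepsilon$. The function $K$ decays at most at a fixed exponential rate. It therefore stays above $\Gamma/b^*+\varepsilon$ for a fixed time $h>0$ after each such point.

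For every large $t$, the domain in Eq. (26) consequently contains a triangle of area $h^2/2$, within a bounded distance of $(t,t)$, on which both arguments of $D$ lie in a fixed compact subset of $(\Gamma/b^*,\infty)$. The integrand has a fixed positive lower bound there. ∎

### 6.3. The Exceptional Amplitude

Consider the recurrent anatomy with $f=f_1$ and any lag, and put

$$E_\theta(\xi)=\xi\,[\alpha-(\beta v/u)\,Q_\theta(\xi,\xi)].$$

By Eqs. (8) and (9), each positive root of $E_\theta(\xi)=I$ is the total potential of an equilibrium under the constant input $I$. Comparison with such equilibria shows that the solution from rest is subcritical whenever $\sup I<\max E_\theta$.

Choose a constant $I$ with $\alpha\Gamma<I<\max E_\delta$. This is possible because $E_\delta(\Gamma)=\alpha\Gamma$ and $E_\delta'(\Gamma)=\alpha$. Condition (25) then holds with $b^*=1$.

The equation $E_\delta=I$ has two positive roots, so bounded solutions need not be asymptotically equivalent. The smaller root is subcritical. There $E_\delta'\ge0$, which is the inequality $2\beta zx\le I$. The proof of Theorem 3 in [1] uses $\beta zx>I$, so this equilibrium lies outside its scope even when $\tau=0$. Theorem 4 covers it for all lags.

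Finally, let $\phi\ne\delta$. Then $E_\phi>E_\delta$ on $(\Gamma,\infty)$, and both functions tend to $-\infty$. The largest root of $E_\phi=I$ therefore exceeds the largest root of $E_\delta=I$. At these two equilibria the pattern of least entropy has strictly less energy. Thus "subcritical" cannot be replaced by "bounded" in Proposition 3 or in Theorem 4.
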